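# Updating Credal Networks is Approximable Beyond Bounded Treewidth and Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mauá, de Campos and Zaffalon gave a fully polynomial-time approximation scheme (FPTAS) for updating extensively specified credal networks of bounded treewidth and bounded number of states per variable. We replace these two bounds with a bound on one parameter, the *credal width*, which measures only the cuts between imprecise nodes. When it is bounded, updating has an FPTAS whenever the underlying precise sums can be approximated. This contains the earlier theorem and allows both the treewidth and the number of states to grow. With no assumption on precise inference, bounded credal width gives a fully polynomial randomized scheme for marginals with additive error. We also prove a converse: unless FPT = W[1], no recursively enumerable class of structures with unbounded credal width and at least six states per variable admits an FPTAS. Up to a constant number of extra states per variable, credal updating is therefore approximable exactly when Bayesian updating is approximable and the credal width is bounded.

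*Keywords:* Credal networks, approximation scheme, branch-width, parameterized complexity.

## 1. Introduction

A credal network [5] is a Bayesian network whose conditional probability tables are only partly known, so that each node carries a set of candidate tables. Under strong independence, it stands for all the Bayesian networks obtained by picking one candidate per node. Updating it means finding the largest and smallest posterior probability that these networks give to an event. We consider extensively specified networks, in which the candidates are listed explicitly.

Updating is much harder than its precise counterpart. The 2U algorithm [7] solves it in polynomial time for separately specified binary polytrees, but a single ternary variable makes it NP-hard in trees [13]. With no limit on the number of states, even approximation is NP-hard at bounded treewidth [3].

The most general guarantee we know of is due to Mauá, de Campos and Zaffalon [14, Theorem 11]: there is an FPTAS when both the treewidth and the number of states per variable are bounded. The related schemes for MAP inference [2] and influence diagrams [15] need the same two bounds. Lower bounds in terms of treewidth are known for precise inference [4] and for approximate MAP [11]. These results do not say which large variables or dense parts of a credal network obstruct approximation.

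In this paper we show that the answer depends on where the imprecise nodes lie. We define the credal width of a network by recursively splitting its imprecise nodes along small cuts. Bounded treewidth and cardinality imply bounded credal width, whereas bounded credal width implies neither. Table 1 compares the resulting algorithms with earlier ones.

| result | treewidth | states | further condition | inference |
|---|---|---|---|---|
| 2U [7] | polytrees | two | separate specification | exact |
| Mauá et al. [14] | bounded | bounded | none | FPTAS |
| Theorem 7 | any | any | bounded credal width, approximable precise sums | FPTAS |
| Corollary 8 | bounded | any | bounded credal width | FPTAS |
| Theorem 9 | any | any | bounded credal width, evidence of at least inverse-polynomial probability | randomized, additive |

Table 1: Polynomial-time guarantees for updating credal networks.

We then prove that the condition on the credal width cannot be weakened (Theorems 13 and 14). This converse applies to every recursively enumerable class of structures with at least six states per variable, and not only to one constructed for the purpose.

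Several tools are borrowed. Geometric rounding of messages comes from [14], which builds on [17]. Representing the choice of a table by an extra node is a standard device [1]. Credal width is the branch-width of a submodular function, and we compute decompositions by the argument of Oum and Seymour [16]. Widths relative to a set of terminals also occur in graph theory [10]. The converse follows the plan of Grohe's classification of constraint satisfaction problems [9] and uses a theorem of Marx, Seymour and Wollan [12].

After fixing notation (Sections 2 and 3), we introduce credal width (Section 4), give the approximation schemes (Section 5) and prove the converse (Section 6). Section 7 lists what remains open.

## 2. Background

### 2.1. Potentials and Approximation

Each variable $X$ has a finite frame $\Omega_X$ of at least two states. The frame $\Omega_x$ of a set $x$ of variables is the product of their frames, and a *potential* over $x$ is a nonnegative function on $\Omega_x$. Input numbers are ratios of integers written in binary.

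Two nonnegative numbers are *within a factor* $\alpha$ if each is at most $\alpha$ times the other. An FPTAS takes an instance and $\epsilon\in(0,1]$, and returns a number within a factor $1+\epsilon$ of the correct one, in time polynomial in the input size and $1/\epsilon$. We may assume that $1/\epsilon$ is an integer.

The hypothesis FPT ≠ W[1] is equivalent to the following statement [6]: there is no computable $\varphi$ for which one can decide in time $\varphi(r)N^{O(1)}$ whether an $N$-vertex graph has a clique of size $r$.

### 2.2. Graphs

*Disjoint* paths have no vertex in common. A *separation* of a graph $G$ is a pair $(G_1,G_2)$ of edge-disjoint subgraphs with union $G$. Its *order* is the number of vertices they share. A *tangle* of order $\theta$ is a set $\mathcal T$ of separations of order less than $\theta$ such that:

- for each separation $(G_1,G_2)$ of order less than $\theta$, it contains $(G_1,G_2)$ or $(G_2,G_1)$;
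- no three first components of members of $\mathcal T$ have union $G$;
- no first component contains all vertices of $G$.

**Proposition 1** ([12, statement 1.2 with $k=g$]). *For every $g\ge1$ there is $\theta$ with the following property. Let $\mathcal T$ be a tangle of order at least $\theta$ in $G$, and let $W_0$ be a set of $g$ vertices. Suppose that no $(G_1,G_2)\in\mathcal T$ of order less than $g$ has all of $W_0$ in $G_1$. Then $G$ has disjoint connected vertex sets $B_{ij}$, $1\le i,j\le g$, such that an edge joins $B_{ij}$ and $B_{i'j'}$ whenever $|i-i'|+|j-j'|=1$, and each $B_{i1}$ contains a member of $W_0$.*

## 3. Credal Networks

### 3.1. Definitions

An extensively specified credal network consists of a directed acyclic graph (DAG) over a set of variables and, for each variable $X$, a finite nonempty list $K_X$ of conditional probability tables of $X$ given its parents. The *family* $\mathrm{fa}(X)$ consists of $X$ and its parents. Treewidth refers to the moral graph, in which every family is a clique. The *strong extension* is the convex hull of the joint distributions obtained by picking one table from each list.

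An updating instance also gives a query variable $Q$ with a state $\mathbf q$, and a set $e\not\ni Q$ of observed variables with values $\mathbf e$. As in [14], we assume that $p(\mathbf e)>0$ throughout the strong extension. The task is to find the maximum $\overline p(\mathbf q|\mathbf e)$ and the minimum $\underline p(\mathbf q|\mathbf e)$ of $p(\mathbf q|\mathbf e)$ over that set. We write $b$ for the length of the instance in bits.

The *structure* of an instance consists of the DAG, the frames, $Q$, $e$, and a set of nodes called *imprecise*. Only imprecise nodes may have more than one table. The size of a structure is $\sum_X|\Omega_{\mathrm{fa}(X)}|$. *Updating on* a class $\mathcal C$ of structures is the problem restricted to instances with structure in $\mathcal C$.

### 3.2. Belief Updating

We first remove the parts of the network that cannot affect the answer. The *scope* of a node is $\mathrm{sc}(X)\triangleq\mathrm{fa}(X)\setminus e$. Consider the nodes in $\{Q\}\cup e$ and their ancestors. Form a bipartite graph with a *table vertex* $t_X$ for each such node $X$ and a vertex $Y$ for each such unobserved node. Join $t_X$ to $Y$ when $Y\in\mathrm{sc}(X)$.

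Let $H$ be the component containing $Q$, and put
$$T\triangleq\{X:t_X\in H\},\qquad V\triangleq T\setminus e .$$
Thus $V$ is the set of variables in $H$. From now on, scopes are those of nodes in $T$. Let $I$ be the set of imprecise nodes in $T$, and let $m\triangleq|I|$. For potentials $f_X$ over $\mathrm{sc}(X)$, $X\in T$, define
$$Z(f)\triangleq\sum_{\mathbf v\in\Omega_V}\ \prod_{X\in T}f_X(\mathbf v^{\downarrow \mathrm{sc}(X)}),$$
where $\downarrow$ denotes restriction.

A *selection* on $A\subseteq I$ picks a table from $K_X$ for each $X\in A$. Given a selection $\sigma$ on $I$, let $f^0_X$ be the table of $X$ with $\mathbf e$ substituted. Let $f^1_X$ be the same, except that $f_Q^1$ is also multiplied by the indicator of $\mathbf q$. Put $Z^j(\sigma)\triangleq Z(f^j)$ and $P(\sigma)\triangleq Z^1(\sigma)/Z^0(\sigma)$. Then
$$\overline p(\mathbf q|\mathbf e)=\max_\sigma P(\sigma),\qquad \underline p(\mathbf q|\mathbf e)=\min_\sigma P(\sigma).\tag{1}$$
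Indeed, the posterior under a mixture is a weighted average of the posteriors under its components. The tables of non-ancestors sum out to one. The other components of the bipartite graph contribute a common factor in $(0,1]$ to $p(\mathbf q,\mathbf e)$ and $p(\mathbf e)$. This also shows that $Z^0(\sigma)\ge\underline p(\mathbf e)$, the least probability of the evidence.

A class $\mathcal C$ is *summable* if there is an FPTAS for $Z(f)$, given a structure in $\mathcal C$ and potentials with values in $[0,1]$. This condition concerns precise inference only. By variable elimination, every class of bounded treewidth is summable, whatever its frames. The proof of Theorem 14 shows that, up to two extra states per variable, summability follows from the approximability of Bayesian updating.

## 4. Credal Width

### 4.1. Cuts

Give each $Y\in V$ the *capacity* $c(Y)\triangleq\lceil\log_2|\Omega_Y|\rceil$, and extend $c$ additively to sets. The *boundary* $\partial F$ of $F\subseteq T$ is the set of variables lying both in the scope of a node in $F$ and in the scope of a node in $T\setminus F$. For $A\subseteq I$, define
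$$\kappa(A)\triangleq\min_{F\subseteq T}\Big\{c(\partial F)+|(F\cap I)\,\triangle\, A|\Big\}.\tag{2}$$
A cut thus pays for the bits that cross it, and pays one for each imprecise node on the wrong side.

We have $\kappa(\emptyset)=0$ and $\kappa(A)=\kappa(I\setminus A)$. Adding or removing one element changes $\kappa$ by at most one. Moreover, $\kappa$ is submodular:
$$\kappa(A\cap A')+\kappa(A\cup A')\le\kappa(A)+\kappa(A').\tag{3}$$
To see this, take minimizers $F,F'$ for $A,A'$, and use $F\cap F'$ and $F\cup F'$ on the left. Each variable and each imprecise node is then charged no more often on the left than on the right.

To compute $\kappa$ we build a graph $H^*$. Replace each variable $Y$ of $H$ by a clique of $c(Y)$ copies, and each $t_X$ by a clique of $m+1$ copies. Join all copies of adjacent vertices. For each $X\in I$, add a *terminal* $d_X$ adjacent to the copies of $t_X$. The *projection* onto $H$ maps each copy to its original and $d_X$ to $t_X$. It maps connected sets to connected sets.

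**Lemma 2.** *Let $A_1,A_2\subseteq I$ be disjoint. The minimum of $\kappa(A)$ over $A_1\subseteq A\subseteq I\setminus A_2$ equals the maximum number of disjoint paths in $H^*$ between the terminals of $A_1$ and those of $A_2$. A minimizing $A$, and a set $F$ attaining $\kappa(A)$, can be found in polynomial time.*

*Proof.* By Menger's theorem, the number of paths equals the least size of a vertex set $S$ meeting all such paths.

Given $A$ and $F$, take the copies of $\partial F$ and the terminals of $(F\cap I)\triangle A$. A path whose ends avoid these terminals projects to a connected set containing some $t_X$ with $X\in F$ and some $t_{X'}$ with $X'\notin F$. It therefore meets a copy of a variable in $\partial F$. Hence the number of paths is at most $\kappa(A)$.

Conversely, find a smallest $S$ by a flow computation. As $|S|\le m$, every $t_X$ has a copy outside $S$. Let $F$ consist of the nodes $X$ for which these copies are reachable in $H^*-S$ from a terminal of $A_1$. Put $A=A_1\cup((F\cap I)\setminus A_2)$. Then $S$ contains all copies of $\partial F$ and all terminals of
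$$(F\cap I)\triangle A=(A_1\setminus F)\cup(A_2\cap F).$$
So the cost in (2) is at most $|S|$. □

### 4.2. Decompositions

A *decomposition* is a rooted binary tree whose leaves are the elements of $I$. We identify each tree node with the set of leaves below it. The *width* of the decomposition is the largest value of $\kappa$ on its nodes. The *credal width* $w$ of the structure is the least width of a decomposition, and is zero if $I=\emptyset$.

For example, suppose that $T$ is divided into modules $T_1,T_2,\dots$, each with at most $r$ imprecise nodes, and that the boundary of every $T_1\cup\dots\cup T_i$ has at most one variable, which is ternary. Adding the imprecise nodes one at a time, module by module, shows that $w\le r+2$. The number of modules is arbitrary, and so are the treewidth and the frames inside them. If each module has polynomially many joint configurations, eliminating the modules in order also computes $Z(f)$ in polynomial time. This still permits variables with polynomially many states, as well as dense modules with logarithmically many binary variables.

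Call $W\subseteq I$ *linked* if $\kappa(A)\ge\min(|W\cap A|,|W\setminus A|)$ for all $A\subseteq I$. The next lemma specializes the argument of Oum and Seymour [16] to $\kappa$.

**Lemma 3.** *(i) Given $h\ge1$, one can find in time $2^hb^{O(1)}$ either a decomposition of width at most $h$ or a linked set of size $h$.*

*(ii) If $W$ is linked and $|W|\ge2$, then $w\ge|W|/3$.*

*Proof.* (i) Start from $I$, for which $\kappa(I)=0$. We recursively split a set $B$ with $|B|\ge2$ and $\kappa(B)\le h$ into two nonempty sets with $\kappa\le h$. If $\kappa(B)<h$, split off any element.

Otherwise Lemma 2 gives $h$ disjoint paths between the terminals of $I\setminus B$ and those of $B$. Let $W\subseteq I\setminus B$ be the set of nodes at whose terminals they start. Test whether $W$ is linked by applying Lemma 2 to its $2^h$ bipartitions. If it is, stop. If not, we obtain $A$ with
$$\kappa(A)<\min(|W\cap A|,|W\setminus A|).$$
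The paths starting in $W\setminus A$ show that $\kappa(A\cup B)\ge|W\setminus A|>\kappa(A)$. By (3), $\kappa(B\cap A)<\kappa(B)$. The same argument for $I\setminus A$ gives $\kappa(B\setminus A)<\kappa(B)$. Neither set equals $B$, so both are nonempty, and they form the required split.

(ii) In any decomposition, take a lowest node $B$ with $|B\cap W|\ge|W|/3$. Either $B$ is a leaf or $|B\cap W|<2|W|/3$. In both cases $|W\setminus B|\ge|W|/3$, so $\kappa(B)\ge|W|/3$. □

Trying $h=1,2,\dots$ therefore yields a decomposition of width at most $h$ for some $h\le 3w+2$. The combinatorial statements of Lemmas 2 and 3 hold for any positive integer capacities.

### 4.3. Networks of Bounded Treewidth

At bounded treewidth, credal width has a simpler description. The *fan* of $Y\in V$ is the maximum number of disjoint paths in $H^*$ from copies of $Y$ to terminals. Let $\phi$ be the largest fan. A variable has large fan only if it has many states and is also well connected to many imprecise nodes.

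**Proposition 4.** *If the treewidth is $\mathrm{tw}$ and every variable has at most $k$ states, then*
$$(\phi-1)/3\ \le\ w\ \le\ (\mathrm{tw}+1)\,\phi\ \le\ (\mathrm{tw}+1)\lceil\log_2k\rceil .$$

*Proof.* The last inequality holds because $Y$ has only $c(Y)$ copies.

For the first, take $\phi$ disjoint paths from copies of one variable to terminals. Those copies form a clique, so the paths can be joined in pairs in any way we like. By Lemma 2 their terminals define a linked set. Lemma 3(ii) applies if $\phi\ge2$, and otherwise there is nothing to prove.

For the middle inequality, take a rooted tree decomposition of the moral graph of width $\mathrm{tw}$. Attach each $X\in T$ as a leaf to a bag containing its family, and make the tree binary by duplicating bags. If $F$ is the set of attached leaves below a tree node, then $\partial F$ lies in one bag. Restricting the tree to the leaves in $I$ gives a decomposition whose nodes have the form $F\cap I$.

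For each $Y\in\partial F$, Menger's theorem gives at most $\phi$ vertices meeting all paths from copies of $Y$ to terminals. Every path between the terminals of $F\cap I$ and those of $I\setminus F$ contains a copy of such a $Y$, and so meets one of these at most $(\mathrm{tw}+1)\phi$ vertices. Lemma 2 now bounds $\kappa(F\cap I)$. □

## 5. FPTAS

The algorithm of [14] propagates sets of potentials along an elimination ordering, so every intermediate frame must have bounded size. We propagate sets of selections instead, and evaluate potentials only on the cuts in (2). These cuts need not be nested, and the part of the network between them is left to a precise inference routine.

We assume $m\ge1$. When $m=0$, only the final evaluation step of each scheme is needed.

### 5.1. Propagating Selections

For $F\subseteq T$ and $j\in\{0,1\}$, the *message* $\mu^j_F$ is the product of the potentials $f^j_X$, $X\in F$, marginalized to $\partial F$. It depends only on the selection on $F\cap I$, and
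$$Z^j(\sigma)=\sum_{\mathbf s\in\Omega_{\partial F}}\mu_F^j(\mathbf s)\,\mu^j_{T\setminus F}(\mathbf s).\tag{4}$$

**Lemma 5.** *Each entry $\mu_F^j(\mathbf s)$ is the mean of a $[0,1]$-valued random variable that can be sampled in expected polynomial time. The entry is either zero or at least $2^{-b}$.*

*Proof.* We use likelihood weighting [8]. A variable $Y$ summed out in $\mu_F^j$ occurs only in scopes of nodes in $F$, so $Y\in F$. Fix the boundary at $\mathbf s$ and the evidence at $\mathbf e$. Draw the summed variables from their own tables in topological order. Return the product of the remaining factors, including the indicator of $\mathbf q$ if present. This value lies in $[0,1]$ and has the required mean.

Every nonzero term of the sum is a product of entries of distinct input tables. It is therefore at least $2^{-b}$. □

Algorithm 1 uses a routine that assigns a *label* to a message entry. Labels will be rounded estimates.

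**Algorithm 1: Selection Propagation**

*Input:* an instance and a decomposition of width at most $h$, where $h\ge1$.
*Output:* a set $R_I$ of selections on $I$.

1. For each leaf $X$, set $R_{\{X\}}\leftarrow K_X$.
2. For each internal node $A$ with children $A',A''$, from the leaves upward:
   - Find $F$ attaining $\kappa(A)$, and set $J\leftarrow(F\cap I)\triangle A$.
   - List the selections $\pi$ on $A\cup J$ whose restriction to $A$ is in $R_{A'}\times R_{A''}$.
   - Compute the *key* of each $\pi$, which consists of $\pi^{\downarrow J}$ and the labels of all entries of $\mu_F^0$ and $\mu_F^1$.
   - Keep one $\pi$ per key, and let $R_A$ be the set of their restrictions to $A$.
3. Return $R_I$.

Keys are well defined because $F\cap I\subseteq A\cup J$.

**Lemma 6.** *(i) If labels take at most $L$ values, each $R_A$ has at most $\rho\triangleq b^hL^{2^{h+1}}$ elements, and at most $2^{h+1}mb^h\rho^2$ labels are computed.*

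*(ii) Every selection on $I$ can be turned into a member of $R_I$ in $m-1$ steps with the following property. For each step there is $F\subseteq T$ with $|\Omega_{\partial F}|\le2^h$ such that the messages of $T\setminus F$ are unchanged, and corresponding entries of the old and new messages of $F$ received equal labels.*

*Proof.* (i) By (2), $|J|\le h$ and $|\Omega_{\partial F}|\le2^h$. Each list $K_X$ has at most $b$ tables. Hence an internal node has at most $\rho$ keys and lists at most $b^h\rho^2$ selections.

(ii) Visit the $m-1$ internal nodes in the order used by the algorithm, regarding leaves as already visited. We maintain the following invariant: for every visited node $B$ with no visited parent, the current selection $\sigma$ restricts to a member of $R_B$. These nodes are disjoint sets.

At node $A$, the invariant shows that $\pi=\sigma^{\downarrow A\cup J}$ was listed. Let $\pi'$ be the kept selection with the same key, and replace $\sigma$ on $A$ by $\pi'$. This preserves the invariant. Since $\pi$ and $\pi'$ agree on $J$, the new selection equals $\pi'$ on all of $A\cup J$, which gives the claim about labels. It differs from the old selection only on $A\setminus J\subseteq F$, so the messages of $T\setminus F$ are unchanged. □

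### 5.2. Multiplicative Error

Let the structure belong to a summable class. Each entry $\mu_F^j(\mathbf s)$ is a sum $Z(f)$ on the same structure. To obtain $f$, take $f_X=f_X^j$ for $X\in F$ and $f_X=1$ otherwise. Then, for each $Y\in V$ not summed out in $\mu_F^j$, multiply $f_Y$ by the indicator of one state. That state is given by $\mathbf s$ if $Y\in\partial F$, and is arbitrary otherwise.

Set $\alpha=1+\epsilon/(12m)$ and compute a decomposition with $h\le3w+2$. To label an entry, compute an estimate $\tilde\mu$ within a factor $\alpha$. The label is $\lfloor\log_\alpha\tilde\mu\rfloor$, or a special symbol if $\tilde\mu=0$. Run Algorithm 1. For each $\sigma\in R_I$, estimate $Z^0(\sigma)$ and $Z^1(\sigma)$ within a factor $\alpha$. Return the largest and the smallest estimated ratio, together with their selections.

**Theorem 7.** *On every summable class of bounded credal width, this procedure is an FPTAS for both $\overline p(\mathbf q|\mathbf e)$ and $\underline p(\mathbf q|\mathbf e)$. The posteriors of the returned selections are also within a factor $1+\epsilon$ of the respective optima. The number of calls to the summation scheme and the remaining running time are both $(b/\epsilon)^{O(8^w)}$.*

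*Proof.* By Lemma 5, nonzero estimates lie in $[2^{-b}/\alpha,\alpha]$. There are thus $L=O(bm/\epsilon)$ labels, each computable in polynomial time by comparison with powers of $\alpha$. The complexity bound follows from Lemmas 3 and 6(i).

Two entries with equal labels are within a factor $\alpha^3$. All terms of (4) are nonnegative, so each step in Lemma 6(ii) changes $Z^0$ and $Z^1$ by a factor of at most $\alpha^3$. It therefore changes $P$ by a factor of at most $\alpha^6$. Hence every value $P(\sigma)$ is within a factor $\alpha^{6(m-1)}$ of $P(\sigma')$ for some $\sigma'\in R_I$.

Each final ratio is estimated within a factor $\alpha^2$, so choosing by these estimates loses at most $\alpha^4$. By (1), the returned numbers and the posteriors of the returned selections are within a factor
$$\alpha^{6m}\le\exp(\epsilon/2)\le1+\epsilon$$
of the optima. □

**Corollary 8.** *Updating has an FPTAS on every class of bounded treewidth and bounded fan (equivalently, bounded treewidth and bounded credal width), with no restriction on the number of states.*

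*Proof.* Such a class is summable. Apply Proposition 4 and Theorem 7. □

In this case the sums can be computed exactly, so each returned number is the posterior of a distribution in the strong extension. Since $\phi\le\lceil\log_2k\rceil$, the corollary contains the approximability result of [14, Theorem 11].

### 5.3. Additive Error

For additive error, sampling replaces the assumption of summability.

**Theorem 9.** *Given any instance, $\epsilon\in(0,1]$, and a number $\lambda$ with $0<\lambda\le\underline p(\mathbf e)$, a randomized algorithm estimates both posterior bounds with additive error at most $\epsilon$, with probability at least $2/3$, in time $(b/(\epsilon\lambda))^{O(8^w)}$. Without evidence one may take $\lambda=1$.*

*Proof.* We may assume that $1/\lambda$ is an integer. Take $h\le3w+2$ as before, and put $\delta=\epsilon\lambda/(10m2^h)$. Estimate each entry by an average $\tilde\mu$ of fresh samples from Lemma 5, and label it $\lfloor\tilde\mu/\delta\rfloor$. Run Algorithm 1. For $\sigma\in R_I$, estimate $Z^j(\sigma)=\mu_T^j$ in the same way, and return the extreme ratios.

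There are at most $1+1/\delta$ labels. Lemma 6(i) thus gives a deterministic bound $E=(b/(\epsilon\lambda))^{O(8^w)}$ on the number of estimates. By Hoeffding's inequality and a union bound, $O(\delta^{-2}\log E)$ samples per estimate make all errors at most $\delta$ with probability at least $5/6$. Stopping at six times the bound on the expected running time adds at most $1/6$ to the failure probability.

Suppose all errors are at most $\delta$. Equally labeled entries then differ by at most $3\delta$. Messages are at most one, so by (4) each step in Lemma 6(ii) changes $Z^j$ by at most $3\delta2^h$. For $z,z'>0$ and $0\le a'\le z'$,
$$\left|\frac az-\frac{a'}{z'}\right|\le\frac{|a-a'|+|z-z'|}{z}.$$
Since $Z^0\ge\lambda$, each step changes $P$ by at most $6\delta2^h/\lambda$. Each final ratio has error at most $2\delta/(\lambda-\delta)\le4\delta/\lambda$. The total error is at most $10m2^h\delta/\lambda=\epsilon$. □

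## 6. Inapproximability

We now show that structures of large credal width can encode the clique problem. We find a pattern of connected sets in the structure, write cliques as an optimization over binary variables carried by those sets, and convert the resulting potentials into probability tables.

### 6.1. Patterns

Suppose that every variable has at least six states, and put $c'(Y)\triangleq\lfloor\log_6|\Omega_Y|\rfloor\ge1$. A *$g$-pattern* consists of sets $v_1,\dots,v_g\subseteq V$ and distinct nodes $X_1,\dots,X_g\in I$ such that:

**(P1)** each $v_i$ meets $\mathrm{sc}(X_i)$ and is connected, where two variables are adjacent if they share a scope;

**(P2)** for all $i\ne j$, some scope meets both $v_i$ and $v_j$;

**(P3)** each variable $Y$ lies in at most $2c'(Y)$ of the sets.

**Lemma 10.** *If $\mathcal C$ has unbounded credal width and at least six states per variable, then for every $g$ some structure in $\mathcal C$ has a $g$-pattern.*

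*Proof.* Since $|\Omega_Y|<6^{c'(Y)+1}\le2^{6c'(Y)}$, we have $c\le6c'$. The widths therefore remain unbounded under the capacities $c'$, which we use throughout this proof, including in $H^*$.

Take $\theta\ge2g$ large enough for Proposition 1 with $2g$ in place of $g$. By Lemma 3(i), some structure has a linked set $W$ of size $3\theta$. Identify $W$ with its terminals.

Let $(G_1,G_2)$ be a separation of $H^*$ of order $s<\theta$, and let $W_i$ be the part of $W$ lying in $G_i$. Every path from $W_i$ to $W\setminus W_i$ meets one of the $s$ shared vertices. By linkedness and Lemma 2,
$$\min(|W_i|,|W\setminus W_i|)\le s\qquad(i=1,2).$$
If both $|W_1|$ and $|W_2|$ exceeded $s$, we would have
$$|W|\le|W\setminus W_1|+|W\setminus W_2|+|W_1\cap W_2|\le3s,$$
which is false. Consider then the separations of order $s<\theta$ with $|W_1|\le s$. They form a tangle, since any three of their first components contain fewer than $3\theta$ elements of $W$. By the definition of this tangle, any $2g$ elements of $W$ satisfy the hypothesis of Proposition 1.

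We obtain a $2g\times2g$ array of sets $B_{ij}$. For $i\le g$, let $U_i$ be the union of rows $2i-1$ and $2i$ and column $i$. Let $d_{X_i}$ be a terminal in $B_{2i,1}$. The nodes $X_i$ are distinct. The sets $U_i$ are connected and pairwise intersecting, each contains two terminals, and no vertex lies in more than two of them.

The projection of $U_i$ is a connected subset of $H$ with at least two vertices, so each table vertex in it has a neighboring variable in it. Let $v_i$ be the set of its variables. Then (P1) holds. Two projections share a variable or a table vertex, and either case gives (P2). Finally, (P3) holds because $Y$ has $c'(Y)$ copies. □

### 6.2. Encoding Cliques

A *spin system* has variables $y_1,\dots,y_g\in\{-1,1\}$, called spins, a potential for each pair of spins, and a finite list of unary potentials for each spin. All potentials take values in $[0,1]$. After one unary potential is chosen per spin, the *value* is the sum over all assignments of the product of the potentials.

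Let $r\ge2$, and let $\Gamma$ be a simple graph on $\{0,\dots,N-1\}$ with at least one edge. Put
$$\ell=r+\binom r2,\qquad g=\ell+2^\ell,\qquad M=\binom r2N^4(N+2)^2,\qquad C=3\cdot2^{-\ell-1}.$$
For $\tau=\pm1/(4M^2)$, define
$$Z_{\rm yes}=C(1+\tau/4),\qquad Z_{\rm no}=C(1+3\tau/4).$$
The larger of these thresholds is at least $1+|\tau|/3$ times the smaller.

**Lemma 11.** *For either sign of $\tau$, one can construct in time $\varphi(r)N^{O(1)}$, with $\varphi$ computable, a system of $g$ spins with the following property.*

- *If $\tau>0$, its minimum value is at most $Z_{\rm yes}$ when $\Gamma$ has an $r$-clique, and at least $Z_{\rm no}$ otherwise.*
- *If $\tau<0$, its maximum value is at least $Z_{\rm yes}$ when $\Gamma$ has an $r$-clique, and at most $Z_{\rm no}$ otherwise.*

*Proof.* Introduce an unknown $z_s\in\{0,\dots,N-1\}$ for each $s\le r$. For $s<t\le r$, introduce an unknown $z_{st}$ ranging over the numbers $u+Nv$ with $u,v$ adjacent in $\Gamma$. The nonnegative integer
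$$D(z)=\sum_{s<t}(z_{st}-z_s-Nz_t)^2$$
vanishes for some choice of $z$ exactly when $\Gamma$ has an $r$-clique. Rename the unknowns $z_1,\dots,z_\ell$, and write $D(z)=\sum_{i\le j}a_{ij}z_iz_j$. Then $0\le z_i<N^2$ and $N^4\sum_{i\le j}|a_{ij}|\le M$.

For $i\le\ell$, the list of spin $y_i$ contains, for each allowed $z_i$, the potential
$$u_i(y_i)=\tfrac14\,(1+\tau a_{ii}z_i^2)\,(1+y_iz_i/N^2).$$
For $\mathbf y\in\{-1,1\}^\ell$, let
$$\beta(\mathbf y)=\tfrac12+\tfrac32\,\tau N^4\sum_{i<j}a_{ij}y_iy_j .$$
Since $|\tau|M\le1/4$, all these numbers lie in $[0,1]$.

Add an auxiliary spin for each $\mathbf x\in\{-1,1\}^\ell$. Its only unary potential is $1$ at $-1$ and $\beta(\mathbf x)$ at $1$. Its pair potential with $y_i$ is zero when the auxiliary spin is $1$ and $y_i\ne x_i$, and is one otherwise. All other pair potentials are one. Summing out the auxiliary spins leaves the factor $1+\beta(\mathbf y)$.

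The function $\frac12(1+y_iz_i/N^2)$ is a probability distribution for $y_i$ with mean $z_i/N^2$. Hence the value for the choice $z$ is
$$C\,\Big(1+\tau\sum_{i<j}a_{ij}z_iz_j\Big)\prod_{i\le\ell}(1+\tau a_{ii}z_i^2).$$
This has the form $C\prod_k(1+\xi_k)$, where $\sum_k\xi_k=\tau D(z)$ and $\sum_k|\xi_k|\le|\tau|M$. The product differs from $1+\tau D(z)$ by at most
$$\exp(|\tau|M)-1-|\tau|M\ \le\ \tau^2M^2=|\tau|/4 .$$
The lemma follows by comparing $D(z)=0$ with $D(z)\ge1$. □

### 6.3. From Potentials to Tables

**Lemma 12.** *Fix a structure and $0<\eta\le1/2$. For each $Y\in V$, divide $\Omega_Y$ into a nonempty set of "live" states, one "idle" state and a nonempty set of "dead" states. For $X\in T$, let $f_X$ be a $[0,1]$-valued potential on the live configurations of $\mathrm{sc}(X)$, and let $Z$ be the sum of their product over the live configurations of $V$. Put $\gamma=\eta/\max_{Y\in V}|\Omega_Y|$, and let $\nu$ be the number of variables in $V$ with no unobserved parent.*

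*One can construct in polynomial time a Bayesian network on this structure, in which the table of $X\in T$ depends on no potential other than $f_X$, such that*
$$p(Q\text{ live},\mathbf e)=\gamma^{|T|}Z,\qquad p(Q\text{ idle},\mathbf e)=(1-\eta)^\nu .$$
*If $Q$ is an ancestor of an observed node, then also $p(Q\text{ dead},\mathbf e)=0$.*

*Proof.* Nodes outside $T$ are constant, and those that are observed take their observed values. All tables ignore observed parents.

A variable $X\in V$ with no unobserved parent takes each live state with probability $\gamma f_X$ and is idle with probability $1-\eta$. Every other node of $T$ has an unobserved parent, and behaves as follows.

| unobserved parents | $X$ unobserved | $X$ observed |
|---|---|---|
| all live | each live state has probability $\gamma f_X$ | observed value has probability $\gamma f_X$ |
| all idle | idle | observed value has probability 1 |
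| otherwise | dead | observed value has probability 0 |

Any remaining mass goes to a fixed dead state or, for an observed node, to a value other than the observed one. It is nonnegative by the choice of $\gamma$.

Consider a configuration of positive probability that agrees with $\mathbf e$. Each $Y\in V$ has a directed path to $Q$ or to an observed node whose inner nodes are unobserved. This path lies in $T$. A dead state propagates along it, and is incompatible with an observation at its end. So if $Q$ is not dead, no variable of $V$ is dead. For the same reason, $Q$ cannot be dead if it is an ancestor of an observed node.

When no variable is dead, the tables force each scope to be entirely live or entirely idle. As $H$ is connected, either all of $V$ is live or all of it is idle. These two cases have total probabilities $\gamma^{|T|}Z$ and $(1-\eta)^\nu$. □

### 6.4. The Characterization

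**Theorem 13.** *Let $\mathcal C$ be a recursively enumerable class of unbounded credal width with at least six states per variable. Unless FPT = W[1], neither the upper nor the lower posterior probability has an FPTAS on $\mathcal C$.*

*If the structures in $\mathcal C$ have no evidence, a fully polynomial randomized additive scheme for either bound would give a bounded-error randomized algorithm for $r$-clique running in time $\varphi(r)N^{O(1)}$, with $\varphi$ computable.*

*Proof.* Given $\Gamma$ and $r$, define $g$ as in Section 6.2. Enumerate $\mathcal C$ and search each structure exhaustively until a $g$-pattern is found. By Lemma 10 the search ends. Its duration and the size of the structure found are computable functions of $r$ alone.

We place the spin system of Lemma 11 on this structure. The live states of $Y$ are the assignments to the spins $y_i$ with $Y\in v_i$. By (P3) there are at most
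$$4^{c'(Y)}\le6^{c'(Y)}-2\le|\Omega_Y|-2$$
of them, which leaves room for an idle and a dead state.

Let $f_X$ initially be the indicator that, for every $i$, all variables of $\mathrm{sc}(X)\cap v_i$ give $y_i$ the same value. By (P1), the live configurations satisfying all indicators correspond bijectively to spin assignments. Multiply each pair potential into one $f_X$ whose scope carries both spins, as (P2) permits. Multiply the chosen unary potential of $y_i$ into $f_{X_i}$. Then $Z$ is the value of the spin system.

Now apply Lemma 12. The nodes $X_i$ are distinct, so the list of unary potentials of $y_i$ becomes a list of tables at $X_i$, and every other node has one table. This is a credal network with the chosen structure. It has $p(\mathbf e)>0$ for all selections, and its selections realize exactly the choices in the spin system. It remains to fix $\eta$, $\mathbf q$ and the sign of $\tau$.

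*Case 1: $Q$ is not an ancestor of an observed node.* Then $Q$ has no child in $T$, so we may move all the mass of its live states to one state $\mathbf q$. Take $\eta=|\tau|/(16|V|)$. Then $1-|\tau|/16\le p(\mathbf e)\le1$, and
$$\gamma^{|T|}Z\ \le\ p(\mathbf q|\mathbf e)\ \le\ \frac{\gamma^{|T|}Z}{1-|\tau|/16}.$$
Use $\tau<0$ for the upper probability and $\tau>0$ for the lower one. By Lemma 11, graphs with and without an $r$-clique give posterior bounds on opposite sides of two known thresholds. The ratio of these thresholds is at least
$$(1+|\tau|/3)(1-|\tau|/16)\ge1+|\tau|/4 .$$

*Case 2: $Q$ is an ancestor of an observed node.* Take $\eta=1/2$, and let $\mathbf q$ be the idle state. Then
$$p(\mathbf q|\mathbf e)=\frac1{1+\zeta Z},\qquad \zeta=2^\nu\gamma^{|T|},$$
where $\zeta$ depends only on $r$. Use $\tau>0$ for the upper probability and $\tau<0$ for the lower one. The numbers $Z_{\rm yes}$ and $Z_{\rm no}$ differ by $C|\tau|/2$ and are at most $2C$. The corresponding thresholds for the posterior thus have ratio at least
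$$1+\frac{\zeta C|\tau|}{2(1+2\zeta C)}.$$

In both cases the ratio is at least $1+\Delta$ for a known $\Delta\le1$. Both $1/\Delta$ and the time to build the network are at most $\varphi(r)N^{O(1)}$ for a computable $\varphi$. An FPTAS run with $\epsilon\le\Delta/3$ separates the thresholds, because $(1+\Delta/3)^2<1+\Delta$. It would therefore give FPT = W[1].

Without evidence we are in Case 1 with $p(\mathbf e)=1$, and we take $\eta=1/2$ instead. Then $\gamma$ depends only on $r$, and $p(\mathbf q)=\gamma^{|T|}Z$ exactly. The thresholds differ by $\gamma^{|T|}C|\tau|/2$, whose reciprocal is at most $\varphi(r)N^{O(1)}$. Additive error equal to a third of this difference decides the clique problem. □

For a class $\mathcal C$, let $\mathcal C^{+j}$ be obtained by adding $j$ states to every variable of every structure.

**Theorem 14.** *Assume FPT ≠ W[1], and let $\mathcal C$ be recursively enumerable.*

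*(i) If $\mathcal C$ is summable and has at least six states per variable, updating has an FPTAS on $\mathcal C$ if and only if the credal width is bounded. At bounded treewidth, this is equivalent to bounded fan.*

*(ii) With no further assumption on $\mathcal C$, the following are equivalent:*

- *(a) for every $j\ge0$, updating credal networks has an FPTAS on $\mathcal C^{+j}$;*
- *(b) $\mathcal C$ has bounded credal width and, for every $j\ge0$, updating Bayesian networks has an FPTAS on $\mathcal C^{+j}$.*

*Proof.* Part (i) combines Theorems 7 and 13 with Proposition 4.

For (ii), adding $j$ states multiplies each capacity by a factor between $1$ and $j+1$. Thus $\mathcal C^{+j}$ has bounded credal width exactly when $\mathcal C$ does. If (a) holds, Theorem 13 applied to $\mathcal C^{+4}$ bounds the width. Bayesian networks are special credal networks, so (b) follows.

Assume (b). By Theorem 7, it suffices to show that each $\mathcal C^{+j}$ is summable. Given potentials $f$ and $\epsilon$, apply Lemma 12 to the corresponding structure of $\mathcal C^{+(j+2)}$, with the old states live and $\eta=\epsilon/(4|V|)$. Each table is at most squared in size, since $k+2\le k^2$ for $k\ge2$. The resulting Bayesian network satisfies
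$$Z(f)=\gamma^{-|T|}\,p(\mathbf e)\sum_{\mathbf q\text{ live}}p(\mathbf q|\mathbf e),\qquad 1-\epsilon/4\le p(\mathbf e)\le1 .$$
Replace $p(\mathbf e)$ by one, and approximate each posterior within a factor $1+\epsilon/4$. This gives $Z(f)$ within a factor $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$. □

Some lower bound on the number of states is needed in Theorem 13. Consider a binary query with $d$ imprecise binary roots as parents and no evidence. The roots form a linked set, so the credal width is unbounded. Yet it suffices to try the two extreme tables of each root, and $2^d$ is at most the size of the table of the query.

## 7. Conclusion

Bounded credal width reduces the approximation of credal inferences to polynomially many approximate precise sums. This extends the FPTAS of Mauá, de Campos and Zaffalon to classes with unbounded treewidth and unbounded frames, and gives an additive scheme that needs no assumption on precise inference. Unless FPT = W[1], the width condition is also necessary for recursively enumerable classes with at least six states per variable.

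The converse is false for binary variables, and we have not determined whether three, four or five states suffice for it. The degree of our polynomial bounds grows exponentially with the width, and we have not evaluated the algorithms experimentally. It also remains to find the corresponding characterization for separately specified networks, whose lists of tables may be exponentially longer than their descriptions.
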